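# A short proof of bootstrap consistency for the Mack bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mack bootstrap is a standard way of attaching a predictive distribution to the chain ladder reserve. Steinmetz and Jentsch (2023) showed that, with a correctly specified parametric family, it reproduces the conditional distribution of the process uncertainty and of the whole predictive root, but not that of the rescaled estimation uncertainty. We give a short, self-contained proof. Both parts of the bootstrap root are martingale sums. Under a quantile coupling their terms converge one by one, and a variance bound together with Fatou's lemma gives convergence in the Mallows metric. Consistency for the whole root follows under fewer assumptions than before. The original statements on the two separate parts each fail in a boundary case, and we give the exact conditions under which they hold.

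## 1. Introduction

A non-life insurer holds a reserve for claims that have occurred but are not yet settled. The chain ladder method predicts this amount, and the model of Mack (1993) supplies a standard error. Solvency calculations also require quantiles, which are commonly obtained from the Mack bootstrap of England and Verrall (2006).

Buchwalder et al. (2006) and Gisler (2019, 2021) discuss how the estimation error should be measured and resampled. Engler and Lindskog (2024) justify Mack's standard error by large exposure asymptotics, and Baradel (2024) proposes a bootstrap in continuous time. Limit theory for a growing number of accident years is due to Steinmetz and Jentsch (2022). On that basis, Steinmetz and Jentsch (2023), henceforth SJ, proved consistency of the Mack bootstrap. Their Theorems 4.8, 4.10 and 4.11 treat the process uncertainty, the estimation uncertainty and the whole predictive root. We refer throughout to the arXiv version of March 2023.

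The proof in SJ is the only one we know. It cuts each part of the root into a finite-dimensional term and two remainders. It then expands the second moments of the four remainders and passes to an iterated limit. It also uses the delta method and limit theorems from the 2022 paper.

We avoid the remainders. Each part of the root telescopes into a sum of martingale differences, which we generate from the same uniform variables as the intended limit. Termwise convergence and an upper bound on the total variance then force convergence in $L_2$. The same lemma handles both parts. The inconsistency for the estimation uncertainty follows from one covariance, so no conditional central limit theorem is needed. We use no result of SJ or of the 2022 paper.

The ingredients are classical. Telescoping of products is familiar from chain ladder variance formulas (Buchwalder et al., 2006; Gisler, 2019). The use of the Mallows metric and quantile couplings for the bootstrap follows Bickel and Freedman (1981). Lemma A.1 is the Riesz–Scheffé lemma, proved as in Novinger (1972), combined with orthogonality. From SJ we take the framework, the splitting of the root, the lower bound on column sums, and the idea of checking Lyapunov's condition through the fourth moment of the residuals.

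Sections 2 and 3 describe the model and the bootstrap. Section 4 states the results and compares them with those of SJ, and Section 5 concludes. The complete proof is in Appendices A and B. Appendix C, which the proof does not use, treats the two boundary cases.

## 2. The Chain Ladder Model

### 2.1. Asymptotic framework for reserve prediction

We count accident years backwards from the present. Let $X_{i,j}$, $i,j\ge0$, be the cumulative claims after $j$ development years for the accident year of age $i$. The observed triangle and its diagonal are
$$\mathcal D_N=\{X_{i,j}:0\le j\le i\le N\},\qquad \mathcal Q_N=(q_0,\dots,q_N),\qquad q_i=X_{i,i}.$$
As $N\to\infty$, older accident years are added and the existing diagonal stays fixed. Write $\mathcal Q_\infty=(q_i)_{i\ge0}$. In the notation of SJ, $X_{i,j}=C_{I-i,j}$ and $N=I+n$. The letter $K$ denotes finite constants that do not depend on $i$, $j$ or $N$.

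### 2.2. The stochastic framework of Mack's model

**Assumption 2.1 (Claims).** The rows $(X_{i,j})_{j\ge0}$ are i.i.d. positive Markov chains. The initial claim $X_{i,0}\ge1$ has mean $\mu_0$ and finite variance. The individual development factors $F_{i,j}=X_{i,j+1}/X_{i,j}$ satisfy
$$E(F_{i,j}\mid X_{i,j})=f_j,\qquad \operatorname{Var}(F_{i,j}\mid X_{i,j})=\sigma_j^2/X_{i,j}.$$

**Assumption 2.2 (Parameters).** We have $f_j\ge1$, $\sum_j(f_j-1)<\infty$, $\sigma_0>0$ and $\sum_j(j+1)^2\sigma_j^2<\infty$.

These are Assumptions 2.2–2.4 of SJ. We have made explicit the Markov property and the common law of the rows, both of which their proofs use. The next condition is their Assumption 4.2.

**Assumption 2.3 (Support condition).** For some $\epsilon>0$, all $F_{i,j}$ exceed $\epsilon$, and the numbers $b_j=(j+1)^2\sigma_j^2\epsilon^{-j}$ are summable.

Necessarily $\epsilon\le1$, since $f_j\to1$.

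Under Assumptions 2.1 and 2.2, the means $\mu_j=EX_{i,j}=\mu_0f_0\cdots f_{j-1}$ lie in $[1,K]$, and $\sum_j\sigma_j<\infty$ by Cauchy–Schwarz. Moreover, $M_{i,j}=X_{i,j}/\mu_j$ is a martingale in $j$ with mean one. Its increments have variances $\sigma_j^2\mu_j/\mu_{j+1}^2$, so it is bounded in $L_2$ and converges, almost surely and in $L_2$, to a limit $M_{i,\infty}$.

### 2.3. Estimators and the predictive root

For $j<N$, with sums over $i=j+1,\dots,N$, put
$$S_j=\sum_iX_{i,j},\qquad w_{i,j}=\frac{X_{i,j}}{S_j},\qquad \hat f_j=\sum_iw_{i,j}F_{i,j},$$
$$\hat\sigma_j^2=\frac1{N-j-1}\sum_iX_{i,j}(F_{i,j}-\hat f_j)^2,\qquad v_j=\frac{\hat\sigma_j^2}{S_j},$$
except that $\hat\sigma_{N-1}^2=0$. For $j\ge N$ set $\hat f_j=1$ and $\hat\sigma_j^2=v_j=0$. The dependence on $N$ is suppressed. Expanding the square gives
$$(N-j-1)\hat\sigma_j^2=\sum_iX_{i,j}(F_{i,j}-f_j)^2-S_j(\hat f_j-f_j)^2.\tag{2.1}$$
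Let $\mathcal B_j$ be generated by columns $0,\dots,j$. Independence of the rows and (2.1) give, for $j<N$,
$$E(\hat f_j\mid\mathcal B_j)=f_j,\qquad \operatorname{Var}(\hat f_j\mid\mathcal B_j)=\sigma_j^2/S_j,\qquad E(\hat\sigma_j^2\mid\mathcal B_j)\le\sigma_j^2.\tag{2.2}$$
The reserve and its chain ladder estimate are
$$R_N=\sum_{i=0}^N(X_{i,N}-q_i),\qquad \hat R_N=\sum_{i=0}^Nq_i\Big(\prod_{j=i}^{N-1}\hat f_j-1\Big).$$
Their difference $R_N-\hat R_N$ is the *predictive root*.

## 3. Mack's Bootstrap Scheme

Choose a family of distributions $H(m,v)$ on $(0,\infty)$, indexed by mean and variance. Given $\mathcal D_N$, proceed as follows.

**Step 1.** For the columns with $\hat\sigma_j>0$, pool the residuals $\hat r_{i,j}=\sqrt{X_{i,j}}(F_{i,j}-\hat f_j)/\hat\sigma_j$, $j<i\le N$. Standardize the pool to mean zero and variance one.

**Step 2.** Draw $r^*_{i,j}$, $0\le j<i\le N$, independently from the standardized pool. If the pool is empty, take $r^*_{i,j}=0$.

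**Step 3.** Put $f_j^*=1$ for $j\ge N$, and
$$f_j^*=\hat f_j+\sqrt{v_j}\sum_{i=j+1}^N\sqrt{w_{i,j}}\,r^*_{i,j},\qquad j<N.\tag{3.1}$$

**Step 4.** Independently for each row, start at $X^*_{i,i}=q_i$ and set $X^*_{i,j+1}=X^*_{i,j}F^*_{i,j}$, where $F^*_{i,j}$ is drawn from $H(f_j^*,\hat\sigma_j^2/X^*_{i,j})$.

**Step 5.** With $R_N^*=\sum_{i\le N}(X^*_{i,N}-q_i)$, return $R_N^*-\hat R_N$.

We write $E^*$, $\operatorname{Var}^*$ and $\mathcal L^*$ for mean, variance and law given the data. The $f_j^*$ are conditionally independent, with means $\hat f_j$ and variances $v_j$.

**Remark 3.1 (On Step 4).** The family may have no member with the required moments, for instance because $f_j^*<0$. In that case, and whenever $X^*_{i,j}\le0$, we set $F^*_{i,j}=f_j^*$. Accordingly, $H(m,v)$ means the point mass at $m$ outside the parameter set. This changes nothing where the original algorithm is defined. In all cases, given $f^*$ and the past, $F^*_{i,j}$ has mean $f_j^*$, $|F^*_{i,j}|$ has mean $|f_j^*|$, and $X^*_{i,j+1}$ has variance at most $\hat\sigma_j^2|X^*_{i,j}|$.

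## 4. Asymptotic Theory for the Mack Bootstrap

Following SJ, write $R_N-\hat R_N=U_N+W_N$ and $R_N^*-\hat R_N=U_N^*+W_N^*$, where
$$U_N=\sum_iq_i\Big(\prod_jF_{i,j}-\prod_jf_j\Big),\qquad W_N=\sum_iq_i\Big(\prod_jf_j-\prod_j\hat f_j\Big),$$
$$U_N^*=\sum_iq_i\Big(\prod_jF^*_{i,j}-\prod_jf^*_j\Big),\qquad W_N^*=\sum_iq_i\Big(\prod_jf^*_j-\prod_j\hat f_j\Big).$$
Here $0\le i\le N$ and $i\le j<N$. The $U$-terms carry the process uncertainty and the $W$-terms the estimation uncertainty.

For a sequence $x$ with $\sum_j|x_j-1|<\infty$, define
$$a_j(x)=\sum_{i\le j}q_i\prod_{l=i}^{j-1}x_l,\qquad p_j(x)=\prod_{l>j}x_l.$$
All four terms will be rewritten with the identity
$$\prod_jx_j-\prod_jy_j=\sum_j\Big(\prod_{l<j}x_l\Big)(x_j-y_j)\prod_{l>j}y_l.\tag{4.1}$$
The Mallows distance $d_2(G,G')$ is the infimum of $\|Z-Z'\|_2$ over all couplings of $Z\sim G$ and $Z'\sim G'$. Convergence in $d_2$ implies weak convergence and convergence of means and variances.

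### 4.1. Conditional asymptotics for the process uncertainty

Given $\mathcal Q_\infty$, the variables
$$D_j=p_j(f)\sum_{i\le j}X_{i,j}(F_{i,j}-f_j)\tag{4.2}$$
are martingale differences with total variance
$$V=\sum_{j\ge0}\sigma_j^2a_j(f)p_j(f)^2.$$
We have $0<V<\infty$ almost surely, because $\sigma_0>0$ and $Ea_j(f)=(j+1)\mu_j$. Let $\mathcal G_1$ be the law of $\sum_jD_j$ given $\mathcal Q_\infty$.

By (4.1), $U_N=p_{N-1}(f)^{-1}\sum_{j<N}D_j$. Since $p_{N-1}(f)\to1$ and $U_N$ involves only rows $0,\dots,N$,
$$d_2\big(\mathcal L(U_N\mid\mathcal Q_N),\mathcal G_1\big)\to0\quad\text{almost surely.}\tag{4.3}$$
Thus $\mathcal G_1$ and $V$ are the conditional limit law and limit variance of SJ.

### 4.2. Conditional bootstrap asymptotics: process uncertainty

The next assumption combines Assumptions 4.6 and 4.7 of SJ.

**Assumption 4.1 (Correct parametric family).** For all $j$ and $c>0$, the law of $F_{i,j}$ given $X_{i,j}=c$ is $H(f_j,\sigma_j^2/c)$, and $H$ is weakly continuous at $(f_j,\sigma_j^2/c)$.

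We also need
$$F_{0,j}\to1\quad\text{in probability as }j\to\infty.\tag{4.4}$$
This follows from Assumption 2.3, which gives $E(F_{0,j}-f_j)^2\le\sigma_j^2\epsilon^{-j}\to0$.

**Theorem 4.2 (Bootstrap asymptotics for $U_N^*$).** *Let Assumptions 2.1, 2.2 and 4.1 and condition (4.4) hold. Then $E^*U_N^*=0$ for every $N$ and, in probability,*
$$d_2\big(\mathcal L^*(U_N^*),\mathcal G_1\big)\to0,\qquad \operatorname{Var}^*(U_N^*)\to V,\qquad d_2\big(\mathcal L(U_N\mid\mathcal Q_N),\mathcal L^*(U_N^*)\big)\to0.$$

### 4.3. Conditional bootstrap asymptotics: estimation uncertainty

For $\sigma_j>0$, let $e_{i,j}=\sqrt{X_{i,j}}(F_{i,j}-f_j)/\sigma_j$. The following is part of Assumption 4.9 of SJ.

**Assumption 4.3 (Uniform boundedness).** The moments $Ee_{i,j}^4$ are bounded, and
$$\rho_N:=\max\{\sigma_j/\hat\sigma_j:j\le N-2,\ \sigma_j>0\}=O_P(1).$$

Consider also the condition
$$N^3\sum_{N/2<j\le N-2}\frac{\sigma_j^2}{N-j}\to0.\tag{4.5}$$
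It is automatic if Assumption 2.3 holds with $\epsilon<1$, because then $\sigma_j^2\le K\epsilon^j$.

**Theorem 4.4 (Bootstrap asymptotics for $W_N^*$).** *Let Assumptions 2.1–2.3 hold.*

*(i) Under Assumption 4.3 and (4.5), in probability,*
$$d_2\big(\mathcal L^*(\sqrt N\,W_N^*),\mathcal N(0,\widetilde\Xi)\big)\to0,\qquad\text{where}\quad \widetilde\Xi=\sum_{j\ge0}\frac{\sigma_j^2}{\mu_j}a_j(f)^2p_j(f)^2<\infty\ \text{ a.s.}$$

*(ii) The distance $d_2\big(\mathcal L(\sqrt N\,W_N\mid\mathcal Q_N),\mathcal L^*(\sqrt N\,W_N^*)\big)$ does not tend to zero in probability.*

Expanding $a_j(f)^2$ gives the formula for $\widetilde\Xi(\mathcal Q_{I,\infty})$ in SJ. Their scaling $\sqrt{N+1}$ is equivalent to ours.

### 4.4. Conditional bootstrap asymptotics for the whole predictive root

**Theorem 4.5 (Consistency of the Mack bootstrap).** *Let Assumptions 2.1–2.3 and 4.1 hold. Then $U_N^*$ and $W_N^*$ are uncorrelated given the data and, in probability,*
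$$d_2\big(\mathcal L^*(R_N^*-\hat R_N),\mathcal G_1\big)\to0,\qquad d_2\big(\mathcal L(R_N-\hat R_N\mid\mathcal Q_N),\mathcal G_1\big)\to0.$$

**Remark 4.6 (Comparison with the statements of SJ).**

(i) Theorem 4.5 contains their Theorem 4.11. It strengthens weak convergence to $d_2$ and drops their Assumptions 2.5 and 4.9 on higher moments and uniform boundedness.

(ii) Their Theorem 4.8 is stated without (4.4), although its proof invokes the stronger support condition. Under the stated hypotheses, (4.4) is necessary for the conclusion and can fail (Proposition C.1 and Example C.2).

(iii) Their Theorem 4.10 is contained in Theorem 4.4 when $\epsilon<1$. In the only other case, $\epsilon=1$, condition (4.5) is necessary for the conclusion and can fail (Proposition C.3 and Example C.4).

Hence we prove all three theorems of SJ in every case in which they are true.

## 5. Conclusion

Consistency of the Mack bootstrap rests on two facts. The parameter estimates converge in $\ell^1$, and coupled martingale sums converge once their terms converge and they carry no excess variance. The estimation uncertainty is not reproduced because the true error is correlated with the diagonal, while its bootstrap version is conditionally centered. This recovers the finding of SJ that the method is asymptotically valid, but not pertinent in the sense of Pan and Politis (2016). Their alternative backward bootstrap is not considered here.

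## References

Baradel, N. (2024). Continuous-time modeling and bootstrap for chain ladder reserving. arXiv:2406.03252.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics*, 9:1196–1217.

Buchwalder, M., Bühlmann, H., Merz, M. and Wüthrich, M. V. (2006). The mean square error of prediction in the chain ladder reserving method (Mack and Murphy revisited). *ASTIN Bulletin*, 36:521–542.

England, P. D. and Verrall, R. J. (2006). Predictive distributions of outstanding liabilities in general insurance. *Annals of Actuarial Science*, 1:221–270.

Engler, N. and Lindskog, F. (2024). Mack's estimator motivated by large exposure asymptotics in a compound Poisson setting. *ASTIN Bulletin*, 54:310–326.

Gisler, A. (2019). The reserve uncertainties in the chain ladder model of Mack revisited. *ASTIN Bulletin*, 49:787–821.

Gisler, A. (2021). Estimation error and bootstrapping in the chain-ladder model of Mack. *European Actuarial Journal*, 11:269–283.

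Mack, T. (1993). Distribution-free calculation of the standard error of chain ladder reserve estimates. *ASTIN Bulletin*, 23:213–225.

Novinger, W. P. (1972). Mean convergence in $L^p$ spaces. *Proceedings of the American Mathematical Society*, 34:627–628.

Pan, L. and Politis, D. N. (2016). Bootstrap prediction intervals for linear, nonlinear and nonparametric autoregressions. *Journal of Statistical Planning and Inference*, 177:1–27.

Steinmetz, J. and Jentsch, C. (2022). Asymptotic theory for Mack's model. *Insurance: Mathematics and Economics*, 107:223–268.

Steinmetz, J. and Jentsch, C. (2023). Bootstrap consistency for the Mack bootstrap. arXiv:2303.05913. Journal version: *Insurance: Mathematics and Economics*, 115:83–121 (2024).

## Appendix A. Auxiliary results for Section 4

Assumptions 2.1 and 2.2 are in force from now on.

**Lemma A.1 (Convergence of martingale sums).** *Let $(Z_{N,j})_j$ and $(Z_j)_j$ be square-integrable martingale differences for one filtration. Suppose that $Z_{N,j}\to Z_j$ in probability for each $j$, and that*
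$$\limsup_N\sum_jEZ_{N,j}^2\le\sum_jEZ_j^2<\infty.$$
*Then $\sum_jZ_{N,j}\to\sum_jZ_j$ in $L_2$.*

*Proof.* By orthogonality, the squared distance is
$$\sum_jE(Z_{N,j}-Z_j)^2=2\sum_jEZ_{N,j}^2+2\sum_jEZ_j^2-\sum_jE(Z_{N,j}+Z_j)^2.$$
By Fatou's lemma, the last sum has lower limit at least $4\sum_jEZ_j^2$. ∎

**Lemma A.2 (Consistency in $\ell^1$).** *The following limits hold in probability.*

*(i) $\sum_j(j+1)|\hat\sigma_j^2-\sigma_j^2|\to0$.*

*(ii) Under (4.4), $\sum_j\delta_j\to0$, where $\delta_j=|\hat f_j-f_j|+\sqrt{v_j}$.*

*(iii) Under Assumption 2.3, $\sum_{j\le N/2}(j+1)^2|Nv_j-\sigma_j^2/\mu_j|\to0$. If (4.5) also holds, the sum may be taken over all $j$.*

*Proof.* (i) In (2.1), the sum has i.i.d. terms with mean $\sigma_j^2$, and the subtracted term has mean $\sigma_j^2$. The law of large numbers in $L_1$ gives $E|\hat\sigma_j^2-\sigma_j^2|\to0$ for each $j$. This expectation is at most $2\sigma_j^2$, so dominated convergence applies.

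(ii) The indices $j\ge N$ contribute $\sum_{j\ge N}(f_j-1)\to0$. For $j<N$, (2.2) and the inequality $v_j\le\sum_iw_{i,j}(F_{i,j}-f_j)^2$ give
$$E(\delta_j\mid\mathcal B_j)\le2\sigma_j/\sqrt{S_j},\qquad \delta_j\le2\max_{j<i\le N}|F_{i,j}-f_j|.\tag{A.1}$$
By the second bound and (4.4), $\sum_{N-m<j<N}\delta_j\to0$ in probability for fixed $m$. This remains true for some $m=m_N\le N$ tending slowly to infinity.

For $j\le N-m$ we have $S_j\ge\sum_{i=N-m+1}^NM_{i,j}$. The right side is a martingale in $j$ with mean $m$ and variance at most $Km$. By Doob's inequality, all these $S_j$ are at least $m/2$ with probability at least $1-4K/m$. Finally, the first bound in (A.1) gives
$$E\sum_{j\le N-m}\delta_j\mathbf 1\{S_j\ge m/2\}\le2\sqrt{2/m}\,\sum_j\sigma_j\to0.$$

(iii) We have $S_j\ge(N-j)\epsilon^j$, so $N/S_j\le2\epsilon^{-j}$ for $j\le N/2$. For fixed $j$, $N/S_j\to1/\mu_j$ almost surely and $\hat\sigma_j^2\to\sigma_j^2$ in $L_1$. Thus $E|Nv_j-\sigma_j^2/\mu_j|$ tends to zero, and it is at most $3\sigma_j^2\epsilon^{-j}$ for $j\le N/2$. Dominated convergence proves the first claim.

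For the second claim, the identity
$$\frac1x=\frac1{f_j}-\frac{x-f_j}{f_j^2}+\frac{(x-f_j)^2}{f_j^2x}$$
gives $E(1/F_{i,j}\mid\mathcal B_j)\le1+\sigma_j^2\epsilon^{-j-1}$. These bounds have a finite product, so $E(1/X_{i,j})\le K$. By convexity $E(1/S_j)\le K/(N-j)$, and hence $Ev_j\le K\sigma_j^2/(N-j)$. Since $v_j=0$ for $j\ge N-1$, condition (4.5) gives $\sum_{j>N/2}(j+1)^2N\,Ev_j\to0$. The tail of $\sum_j(j+1)^2\sigma_j^2/\mu_j$ also vanishes. ∎

**Lemma A.3 (Residuals).** *Under Assumption 4.3, a draw $r^*$ from the standardized pool satisfies $E^*r^{*4}=O_P(1)$.*

*Proof.* With probability tending to one, the pool consists of the columns in $J=\{j\le N-2:\sigma_j>0\}$. Its size is then $L=\sum_{j\in J}(N-j)\ge\max(N,|J|^2/2)$.

Consider the vectors $e_j=(e_{i,j})_i$ and $s_j=(\sqrt{w_{i,j}})_i$ in $\mathbb R^{N-j}$. Let $\Pi_j$ be the orthogonal projection onto $s_j^\perp$. The residual vector of column $j$ is
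$$\hat r_j=(\sigma_j/\hat\sigma_j)\,\Pi_je_j,\qquad \Pi_je_j=e_j-z_js_j,\qquad z_j=\langle e_j,s_j\rangle.$$
Given $\mathcal B_j$, the vector $e_j$ is centered with identity covariance, and $s_j$ is a fixed unit vector. Therefore $Ez_j^2=1$ and $E\langle\mathbf 1,\Pi_je_j\rangle^2\le N-j$. Summing over the pool,
$$\sum\hat r_{i,j}=O_P\big(\sqrt{|J|L}\big)=o_P(L),\qquad \sum\hat r_{i,j}^2=L-|J|,$$
$$\sum\hat r_{i,j}^4\le8\rho_N^4\Big(\sum e_{i,j}^4+\Big(\sum_{j\in J}z_j^2\Big)^2\Big)=O_P(L+|J|^2)=O_P(L).$$
So the raw pool has mean $o_P(1)$, variance $1+o_P(1)$ and fourth moment $O_P(1)$. Standardizing preserves the last bound. ∎

## Appendix B. Proofs of Section 4

**Fixing the data.** To prove convergence in probability, it suffices to find within every subsequence a further one that converges almost surely. For the bootstrap limits, we may therefore fix the data and assume that the applicable limits in Lemma A.2 hold as ordinary limits. The $q_i$ are independent with bounded means and variances. By the strong law, we may also assume $\sum_{i\le j}q_i\le K(j+1)$, where $K$ may now depend on the data.

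Put $g_j=(E^*f_j^{*2})^{1/2}=(\hat f_j^2+v_j)^{1/2}$. Both $|g_j-f_j|$ and $E^*|f_j^*-f_j|$ are at most $\delta_j$. Hence $\hat f\to f$ and $g\to f$ in $\ell^1$, and $f^*\to f$ in $\ell^1$ in bootstrap probability.

Any product of distinct coordinates of $x$ is bounded in modulus by $\exp\sum_l|x_l-1|$. Together with (4.1), this shows that whenever $x\to f$ in $\ell^1$,
$$|a_j(x)|\le K(j+1),\qquad |p_j(x)|\le K,\qquad a_j(x)\to a_j(f),\qquad p_j(x)\to p_j(f).\tag{B.1}$$

**The coupling.** Take independent uniform variables $u_j$ and $u_{i,j}$, $0\le i\le j$, the same for all $N$. Realize $f_j^*$ as the $u_j$-quantile of its bootstrap law. Since the $f_j^*$ are independent, this preserves their joint law.

We use the following standard fact. If $G_n\to G$ weakly and $t_n\to t$, then $G_n^{-1}(t_n)\to G^{-1}(t)$, unless $t\in(0,1)$ is one of the countably many discontinuities of $G^{-1}$.

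### B.1. Proof of Theorem 4.2

Let $h(m,v,\cdot)$ be the quantile function of $H(m,v)$. Starting from $q_i$, generate the bootstrap future and a copy of the true future by
$$F^*_{i,j}=h(f_j^*,\hat\sigma_j^2/X^*_{i,j},u_{i,j}),\qquad F_{i,j}=h(f_j,\sigma_j^2/X_{i,j},u_{i,j}),\qquad j\ge i,$$
with the convention of Remark 3.1. Define $D_j$ from this copy by (4.2), so that $\sum_jD_j\sim\mathcal G_1$. By (4.1),
$$U_N^*=\sum_jD_j^*,\qquad D_j^*=p_j(f^*)\sum_{i\le j}X^*_{i,j}(F^*_{i,j}-f_j^*).$$
Reveal all $u_l$ at the start, and reveal $(u_{i,j})_{i\le j}$ at step $j$. Both $(D_j^*)$ and $(D_j)$ are martingale differences for this filtration. In particular,
$$E^*(U_N^*\mid f^*)=0.\tag{B.2}$$

*The terms converge.* We show by induction on $j\ge i$ that $X^*_{i,j}\to X_{i,j}$ in probability. The two agree at $j=i$. If the claim holds at $j$, then $(f_j^*,\hat\sigma_j^2/X^*_{i,j})\to(f_j,\sigma_j^2/X_{i,j})$ in probability. Since $u_{i,j}$ is independent of $X_{i,j}$, Assumption 4.1 shows that $h$ is almost surely continuous at $(f_j,\sigma_j^2/X_{i,j},u_{i,j})$. Hence $F^*_{i,j}\to F_{i,j}$ in probability, which gives the claim at $j+1$. It follows that $D_j^*\to D_j$ in probability.

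*There is no excess variance.* By Remark 3.1 and the independence of the $f_l^*$,
$$\sum_jE^*D_j^{*2}\le\sum_j\hat\sigma_j^2\,E^*\big[a_j(|f^*|)\,p_j(f^*)^2\big]\le\sum_j\hat\sigma_j^2a_j(g)p_j(g)^2\to V.$$
The limit follows from Lemma A.2(i), (B.1) and dominated convergence.

Lemma A.1 now gives $d_2(\mathcal L^*(U_N^*),\mathcal G_1)\to0$. The other assertions follow from this, (B.2) and (4.3). ∎

### B.2. Proof of Theorem 4.4

(i) By (4.1),
$$\sqrt N\,W_N^*=\sum_jT_j^*,\qquad T_j^*=a_j(f^*)\,\sqrt N(f_j^*-\hat f_j)\,p_j(\hat f).$$
Let $\Phi$ be the standard normal distribution function, and put
$$T_j=a_j(f)\,\sigma_j\mu_j^{-1/2}\Phi^{-1}(u_j)\,p_j(f).$$
Both sequences are martingale differences for $\sigma(u_0,\dots,u_j)$. By (B.1), $\widetilde\Xi$ is finite, and $\sum_jT_j\sim\mathcal N(0,\widetilde\Xi)$.

*The terms converge.* For fixed $j$, the sum in (3.1) has Lyapunov ratio $E^*r^{*4}\sum_iw_{i,j}^2$. This is $O_P(1/N)$ by Lemma A.3 and the law of large numbers. When fixing the data, we may thus assume that it tends to zero for every $j$. Since $Nv_j\to\sigma_j^2/\mu_j$, Lyapunov's theorem gives $\sqrt N(f_j^*-\hat f_j)\Rightarrow\mathcal N(0,\sigma_j^2/\mu_j)$. Under the coupling, $T_j^*\to T_j$ in probability.

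*There is no excess variance.* Minkowski's inequality and independence give $E^*a_j(f^*)^2\le a_j(g)^2$. Therefore
$$N\,E^*W_N^{*2}=\sum_jE^*T_j^{*2}\le\sum_jNv_j\,a_j(g)^2p_j(\hat f)^2.\tag{B.3}$$
By Lemma A.2(iii) and (B.1), the right side tends to $\widetilde\Xi$. Lemma A.1 proves (i).

(ii) The data are now random again. Since $E^*W_N^*=0$, the distance in question is at least $|A_N|$, where $A_N=E(\sqrt N\,W_N\mid\mathcal Q_N)$. We test $A_N$ against the $\mathcal Q_N$-measurable variable $Y_N=N^{-1/2}\sum_{i\le N}(M_{i,i}-1)$. Telescoping gives two martingale expansions for $(\mathcal B_j)$:
$$W_N=-\sum_{j<N}a_j(\hat f)(\hat f_j-f_j)\frac{\mu_N}{\mu_{j+1}},\qquad \sqrt N\,Y_N=\sum_{i\le N}(M_{i,0}-1)+\sum_{j<N}\frac{S_j(\hat f_j-f_j)}{\mu_{j+1}}.$$
By (2.2), $E(\hat f_l^2\mid\mathcal B_l)\le f_l^2+\sigma_l^2\epsilon^{-l}$. Successive conditioning and Minkowski's inequality give $\|a_j(\hat f)\|_2\le K(j+1)$. Orthogonality, (2.2) and $S_j\ge(N-j)\epsilon^j$ then yield
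$$EW_N^2\le K\sum_{j<N}\frac{b_j}{N-j},\tag{B.4}$$
$$E(A_NY_N)=-\sum_{j<N}\frac{\mu_N\sigma_j^2}{\mu_{j+1}^2}\,Ea_j(\hat f)\le-\frac{\sigma_0^2}{f_0}<0.\tag{B.5}$$

It remains to check uniform integrability. By (B.4), $EA_N^2\le K(1+t_N)$ with $t_N=\sum_{j<N}jb_j/(N-j)$. Since $\sum_{N>j}\frac j{N(N-j)}=1+\frac12+\dots+\frac1j$,
$$\sum_{N\ge2}\frac{t_N}{N\log N}\le\sum_{j\ge1}b_j\,\frac{1+\frac12+\dots+\frac1j}{\log(j+1)}<\infty.$$
As $\sum1/(N\log N)$ diverges, $EA_N^2$ is bounded along a subsequence.

The variables $M_{i,i}-M_{i,\infty}$ are independent and centered, with variances tending to zero. So $Y_N$ differs by $o(1)$ in $L_2$ from a normalized sum of centered i.i.d. square-integrable variables. It therefore converges in distribution together with its second moment, and $(Y_N^2)$ is uniformly integrable.

If $A_N\to0$ in probability, then for every $\eta>0$, along the subsequence,
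$$|E(A_NY_N)|\le\eta\|Y_N\|_2+\|A_N\|_2\,\big\|Y_N\mathbf 1\{|A_N|>\eta\}\big\|_2\le K\eta+o(1).$$
This contradicts (B.5). ∎

### B.3. Proof of Theorem 4.5

Since $W_N^*$ is a function of $f^*$ given the data, (B.2) shows that $U_N^*$ and $W_N^*$ are uncorrelated.

The inequalities (B.3) and (B.4) use neither Assumption 4.3 nor (4.5). By (B.4) and (2.2), both $EW_N^2$ and $E\sum_j(j+1)^2v_j$ are at most $K\sum_{j<N}b_j/(N-j)$. This tends to zero by dominated convergence. Hence $E(W_N^2\mid\mathcal Q_N)\to0$ in probability. By (B.3) and (B.1), also $E^*W_N^{*2}\to0$ in probability. The claims follow from Theorem 4.2, (4.3) and the triangle inequality for $d_2$. ∎

## Appendix C. The two boundary cases

**Proposition C.1 (Necessity of (4.4)).** *Under Assumption 4.1, if $\operatorname{Var}^*(U_N^*)\to V$ in probability, then (4.4) holds.*

*Proof.* Since $EM_{0,\infty}=1$, there is $\eta>0$ such that $\Omega_N=\{\inf_jX_{N-1,j}\ge\eta\}$ has positive probability, the same for all $N$. On $\Omega_N$ we have $S_j\ge\eta$ for $j\le N-2$. By (A.1) and dominated convergence,
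$$E\Big[\mathbf 1_{\Omega_N}\sum_{j\le N-2}\delta_j\Big]\le2\sum_{j\le N-2}\sigma_j\,E\max(S_j,\eta)^{-1/2}\to0.$$
The last factor $\hat f_{N-1}=F_{N,N-1}$ enters $U_N^*$ only as a common multiplier, because $\hat\sigma_{N-1}=0$. With this factor replaced by one, the proof in B.1 applies on $\Omega_N$. It gives
$$\mathbf 1_{\Omega_N}\big(\operatorname{Var}^*(U_N^*)/F_{N,N-1}^2-V\big)\to0\quad\text{in probability.}$$
As $V>0$, the hypothesis forces $\mathbf 1_{\Omega_N}(F_{N,N-1}-1)\to0$ in probability. Row $N$ is independent of $\Omega_N$, so (4.4) follows. ∎

**Example C.2 (Log-normal factors).** Let $f_j=1$ and $\sigma_j^2=2^{-j}$, let $X_{i,0}-1$ be standard exponential, and let $H$ be log-normal. With $Z_j=2^jX_{0,j}$,
$$E(F_{0,j}^k\mid Z_j)=(1+1/Z_j)^{k(k-1)/2},\qquad k\in\mathbb R.$$
By induction, each $X_{0,j}$ has finite moments of all positive and negative orders. So all hypotheses of Theorem 4.8 of SJ hold.

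On $\{Z_j\le1/15\}$ we have $E(F_{0,j}^{1/2}\mid Z_j)\le2^{-1/2}$. Since $Z_{j+1}=2Z_jF_{0,j}$, the sequence $\min(Z_j,1/15)^{1/2}$ is a supermartingale. Its mean at $j=1$ is below $15^{-1/2}$, so $\inf_{j\ge1}P(Z_j\le1/15)>0$. On this event, Markov's inequality gives $P(F_{0,j}\ge0.81\mid Z_j)<0.8$. Thus (4.4) fails.

**Proposition C.3 (Necessity of (4.5)).** *Let Assumption 2.3 hold with $\epsilon=1$, and let Assumption 4.3 hold. If $\mathcal L^*(\sqrt N\,W_N^*)\to\mathcal N(0,\widetilde\Xi)$ weakly in probability, then (4.5) holds.*

*Proof.* Here $q_i\ge1$ and $\hat f_j\ge1$. Put
$$\Lambda_N=\sqrt N\sum_{j>N/2}a_j(\hat f)(f_j^*-\hat f_j)p_j(\hat f),\qquad \lambda_N^2=E^*\Lambda_N^2\ge\frac{N^3}4\sum_{j>N/2}v_j.$$
Minkowski's inequality gives $\operatorname{Var}^*a_j(f^*)\le a_j(\hat f)^2(\exp(\sum_lv_l)-1)$, and $\sum_lv_l=o_P(1)$. Thus $\sqrt N\,W_N^*$ differs from $\sum_{j\le N/2}T_j^*+\Lambda_N$ by a term of bootstrap $L_2$-norm $\lambda_No_P(1)$.

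The sum over $j\le N/2$ is conditionally independent of $\Lambda_N$. Its law tends to $\mathcal N(0,\widetilde\Xi)$ by the argument in B.2, which for this sum needs only the first claim of Lemma A.2(iii). Also $E^*\Lambda_N^4\le(3+E^*r^{*4})\lambda_N^4$, because $\Lambda_N$ is linear in the $r^*_{i,j}$.

Suppose that $\lambda_N$ does not tend to zero in probability. By Lemma A.3, we can then fix data and a subsequence along which the preceding limits and the hypothesis hold, $E^*r^{*4}$ is bounded, and $\lambda_N\to\lambda\in(0,\infty]$. Along a further subsequence, $\Lambda_N/\lambda_N$ has a weak limit of variance one. If $\lambda=\infty$, this contradicts the tightness of $\sqrt N\,W_N^*$. If $\lambda<\infty$, the limit law of $\sqrt N\,W_N^*$ has variance $\widetilde\Xi+\lambda^2$, again a contradiction. So $\lambda_N=o_P(1)$.

Let $c_j=N^3\sigma_j^2/(N-j)$ and $\tau_N=\sum_jc_j$, with sums over $N/2<j\le N-2$. Using Cauchy–Schwarz, $v_j\ge\sigma_j^2/(\rho_N^2S_j)$ and $ES_j\le K(N-j)$, we get
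$$\tau_N^2\le\Big(\sum_jc_j\frac{N-j}{S_j}\Big)\Big(\sum_jc_j\frac{S_j}{N-j}\Big)\le4\rho_N^2\lambda_N^2\cdot\tau_N\,O_P(1).$$
Hence $\tau_N\to0$, which is (4.5). ∎

**Example C.4 (Shifted gamma factors).** Let $\sigma_j^2=(j+1)^{-3}$ if $j$ is a power of two, and $\sigma_j^2=(j+1)^{-4}$ otherwise. Take $f_j=1+\sigma_j$ and initial claims as in Example C.2. Given $X_{i,j}=c$, let $F_{i,j}=1+\sigma_j\Gamma_c/c$, where $\Gamma_c$ is gamma with shape $c$ and scale one. Assumptions 2.1–2.3 hold with $\epsilon=1$, but (4.5) fails along $N=2^k+2$.

We check the remaining hypotheses of Theorem 4.10 of SJ. Since $c\ge1$, the error $e_{i,j}=(\Gamma_c-c)/\sqrt c$ has third moment $2/\sqrt c$ and fourth moment at most $9$. This gives their moment conditions. Lemma A.2(ii) gives their condition $\max_j\hat f_j/f_j=O_P(1)$.

It remains to bound $\rho_N$. By Stirling's formula, the conditional density of $e_{i,j}$ is bounded uniformly in $c\ge1$. Put $m=N-j\ge2$, and condition on $\mathcal B_j$ and on the coordinate of $e_j$ with the largest weight. Then $\Pi_je_j$ is an affine image of the other $m-1$ coordinates, with Jacobian $\max_i\sqrt{w_{i,j}}\ge m^{-1/2}$. Its density on $s_j^\perp$ is therefore at most $\sqrt m\,K^{m-1}$. Since $|\Pi_je_j|^2=(m-1)\hat\sigma_j^2/\sigma_j^2$, the volume formula for a ball gives
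$$P(\hat\sigma_j^2\le t\sigma_j^2)\le\sqrt m\,(Kt)^{(m-1)/2}.$$
The sum over $m\ge2$ tends to zero as $t\downarrow0$, so $\rho_N=O_P(1)$. Thus all hypotheses hold, and by Proposition C.3 the conclusion fails.
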